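# A Short Proof of Sparsistency for the Group Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The group graphical lasso estimates the graph of a pairwise exponential Markov random field (PE-MRF), whose nodes may be of different types. Park, Hallac, Boyd and Leskovec state that it is sparsistent, by an appeal to the primal-dual witness method. We give a shorter argument, built from one exact matrix identity and the intermediate value theorem. It needs no restricted estimator, series expansion or fixed point theorem. Their theorem is false as printed, even for an Ising chain on three nodes, so what we prove is a corrected form. It keeps their incoherence condition, their error rate and their sample size of order $d^2\log p$, where $d$ bounds the degree and $p$ counts the nodes. It also recovers the graph without thresholding. Counterexamples justify the corrections, except for a worse dependence on the incoherence margin, which the witness method shares.

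## 1 Introduction

Graphical models describe which variables in a data set interact directly. Park et al. [11] learn such a model from heterogeneous data by applying a group-penalized log-determinant program to the sufficient statistics of the nodes. Their main statistical result, Theorem 5.2 of [11], bounds the error in every block and concludes that thresholding recovers the graph.

The argument they outline follows Ravikumar et al. [12]. One solves a second program restricted to the true support, expands its gradient in a Neumann series, and locates its solution by Brouwer's theorem. A dual certificate then shows that the two programs agree.

We start from a fact that this route leaves unused. The optimality conditions of the *unrestricted* program already put the inverse of the estimate close to the population covariance, in every block. For a sparse estimate this turns the error analysis into a linear inequality. Sparsity itself follows by deforming a population problem into the empirical one, since a false edge could appear only if a continuous function jumped.

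**Summary of Contributions.**

- We give a self-contained proof of the corrected sparsistency theorem (Section 3).
- We remove the factor $\kappa_\Sigma^6\kappa_\Gamma^4$ that the witness method puts in the sample size, leaving $\kappa_\Sigma^2\kappa_\Gamma^2$.
- We show why the printed statement cannot be proved, and say where our version falls short of it (Section 4).

### 1.1 Related Work on Sparsistency

**Witness Proofs.** The closest results are those of Ravikumar et al. [12] for scalar nodes and Kolar et al. [4] for vector-valued nodes. Our constants and our use of incoherence come from [12]. Graczyk et al. [3] treat atomic norm penalties and correct a deviation bound in [12]. The general frameworks [5, 6] also use a restricted estimator. They control it in Euclidean norm, so their bounds involve the total number of edges instead of the degree.

**Inverse Covariance and Graph Structure.** Loh and Wainwright [7] prove that a discrete model with singleton separators has a graph-structured inverse covariance, when its nodes are coded by indicators. Lemma 3.1 gives the exact condition needed in the present setting. The role of affine conditional means is known from linear tree models [13].

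**Borrowed Tools.** The bound on the inverse of the estimate is the dual constraint of Banerjee et al. [1]. Multiplying such a constraint by precision matrices is familiar from the analysis of CLIME [2]. Our identity is the resolvent identity, and the deformation is the classical continuation method [10]. What we add is their combination into a proof of sparsistency.

## 2 Problem Setup

Let $X=(X_1,\dots,X_p)$, with $p\ge2$, be a PE-MRF. Its density with respect to a product measure is proportional to
$$\exp\Big\{\sum_r\theta_r^TB_r(x_r)+\sum_{s,t}B_s(x_s)^T\Theta^{true}_{st}B_t(x_t)\Big\},$$
where $B_r$ has $m_r\le m$ coordinates. The graph $G=(V,E)$ joins $s\ne t$ when $\Theta^{true}_{st}\neq0$.

Stack the potentials into a vector $b$. Let $\hat\mu$ and $\hat C$ be its empirical mean and covariance over $n$ independent samples. Let $D$ be the diagonal correction of [11], which is positive at discrete nodes and zero at continuous ones. Put
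$$A=\hat C+D\succeq0,\qquad \Sigma^*=\mathbf{Cov}[b]+D\succ0,\qquad\Theta^*=(\Sigma^*)^{-1}.$$
Adding constants to the potentials changes neither these matrices nor $G$, so we take $\mathbf E[b]=0$.

### 2.1 The Group Graphical Lasso

Given symmetric weights $0<w_{min}\le w_{st}\le w_{max}$, the estimator $\hat\Theta$ minimizes
$$F(\Theta)=\langle A,\Theta\rangle-\log\det\Theta+\lambda\sum_{s\ne t}w_{st}\|\Theta_{st}\|_F,\qquad\Theta\succ0.\tag{1}$$

Program (7) of [11] borders $\Theta$ with an unpenalized column $z$ and a dummy corner entry $\nu$. With $\sigma=\nu-z^T\Theta^{-1}z$, its objective equals
$$F(\Theta)+\sigma-\log\sigma+(z+\Theta\hat\mu)^T\Theta^{-1}(z+\Theta\hat\mu).$$
Its solution is therefore $\hat\Theta$, bordered by $\hat z=-\hat\Theta\hat\mu$ and $\hat\nu=1+\hat\mu^T\hat\Theta\hat\mu$.

## 3 Sparsistency

**Notation.** For a block matrix, write $\|M\|=\max_{s,t}\|M_{st}\|_F$. Operator norms are induced by this norm. Let $S$ consist of the edges and the diagonal pairs, and let $d$ be the largest number of pairs of $S$ in one row.

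Let $\Gamma$ be the map $H\mapsto\Sigma^*H\Sigma^*$. We denote the norm of $M\mapsto\Sigma^*M$ by $\kappa_\Sigma$, and the norm of $(\Gamma_{SS})^{-1}$ by $\kappa_\Gamma$. Let $\mathcal Y$ be the family of centered statistics $b_i$ and $b_ib_j-\mathbf E[b_ib_j]$, and let $v$ be their largest variance. Finally, set
$$\theta_{min}=\min_{(s,t)\in E}\|\Theta^*_{st}\|_F,\qquad a=\frac{\alpha\,w_{min}}{w_{max}+w_{min}}\le\frac12,$$
$$\ell=w_{max}\lambda,\qquad\delta=a\ell/2,\qquad\varepsilon=\ell+\delta,$$
with $\alpha$ as in Assumption 2 below.

**Assumptions.**

1. *Linear singleton separators.* Any two non-adjacent nodes in the same component are separated by a single node. Whenever $r$ separates $s$ from $t$,
$$\Sigma^*_{st}=\Sigma^*_{sr}(\Sigma^*_{rr})^{-1}\Sigma^*_{rt}.\tag{2}$$
2. *Incoherence.* For some $\alpha\in(0,1]$, the norm of $\Gamma_{S^cS}(\Gamma_{SS})^{-1}$ is at most $\beta=(1-\alpha)w_{min}/w_{max}$.
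3. *Regularity.* For some $t_0>0$, we have $\mathbf E[e^{tY}]\le e^{3vt^2/5}$ for all $Y\in\mathcal Y$ and $|t|\le t_0$. We put $u_0=\min\{1/8,\,vt_0\}$.

Only (2) is absent from [11], and Section 4 shows that it cannot be dropped. Assumption 3 holds in any regular exponential family, which is the setting of [11, Section 3.1.1]. Indeed, the log moment generating function of $Y$ is then $t^2\,\mathbf{Var}[Y]/2+O(t^3)$.

By conditional independence, (2) holds if $D_{rr}=0$ and $\mathbf E[B_s\mid X_r]$ is linear in $B_r$. This covers Gaussian models. It also covers indicator-coded discrete separators if their correction $D_{rr}$ is omitted.

The first two lemmas are routine.

**Lemma 3.1** *For a graph with singleton separators, (2) holds if and only if $\Theta^*$ is supported on $S$.*

*Proof.* Different components of $G$ are independent, so $\Sigma^*$ and $\Theta^*$ vanish between them. Now delete block row and column $r$ from $\Theta^*$. The inverse of what remains is the Schur complement with blocks $\Sigma^*_{st}-\Sigma^*_{sr}(\Sigma^*_{rr})^{-1}\Sigma^*_{rt}$. One of these two matrices is block diagonal along the components of $G-r$ exactly when the other is. ∎

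**Lemma 3.2** *Under Assumption 3, let $0<u\le u_0$ and $L=nu^2/(16v)\ge\log(mp)$. Then $\|A-\Sigma^*\|\le mu$ with probability at least $1-e^{-L}$.*

*Proof.* Put $x=7u/8$. By Chernoff's bound with $t=5x/(6v)\le t_0$, the sample mean of a given $Y\in\mathcal Y$ exceeds $x$ in absolute value with probability at most $2e^{-5nx^2/(12v)}\le2e^{-5L}$. Since $2|\mathcal Y|\le mp(mp+3)\le(mp)^4\le e^{4L}$, with probability at least $1-e^{-L}$ none does. Every entry of $A-\Sigma^*$ is then at most $x+x^2\le u$ in absolute value. ∎

The next lemma replaces the series expansion and the fixed point argument.

**Lemma 3.3** *Suppose Assumptions 1 and 2 hold and $\ell\le a/(4d\kappa_\Sigma\kappa_\Gamma)$. Let $\Theta\succ0$ be supported on $S$, and suppose $W=\Theta^{-1}-\Sigma^*$ satisfies $\|W\|\le\varepsilon$. Then*
$$\|\Theta-\Theta^*\|<\tfrac32\kappa_\Gamma\ell,\qquad\|W_{S^c}\|\le\beta(\varepsilon+\delta)+\delta.$$

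*Proof.* By Lemma 3.1, $\Delta=\Theta-\Theta^*$ is supported on $S$. Substituting $\Theta^{-1}=\Sigma^*+W$ into $\Sigma^*\Delta\Theta^{-1}=-W$ gives
$$\Gamma\Delta=-(W+R),\qquad R=\Sigma^*\Delta W.\tag{3}$$
Put $\rho=\|R\|$. Restricting (3) to $S$ gives $\|\Delta\|\le\kappa_\Gamma(\varepsilon+\rho)$. Each block row of $\Delta$ has at most $d$ nonzero blocks, so $\rho\le d\kappa_\Sigma\varepsilon\|\Delta\|$. Since $\delta\le\ell/4$, these two bounds yield
$$\frac{\rho}{\varepsilon+\rho}\le d\kappa_\Sigma\kappa_\Gamma\varepsilon\le\frac{5a}{16}<\frac a3\le\frac{\delta}{\varepsilon+\delta}.$$
Hence $\rho<\delta$, and $\|\Delta\|<\kappa_\Gamma(\varepsilon+\delta)\le\frac32\kappa_\Gamma\ell$. Equation (3) also gives
$$W_{S^c}=\Gamma_{S^cS}(\Gamma_{SS})^{-1}(W+R)_S-R_{S^c},$$
and the second claim follows from Assumption 2. ∎

**Theorem 3.4** *Suppose Assumptions 1–3 hold, $n\ge16vu_0^{-2}\log(mp)$, and $\ell=w_{max}\lambda$ satisfies*
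$$\frac{8m}{a}\sqrt{\frac{v\log(mp)}{n}}<\ell\le\frac{a}{4d\kappa_\Sigma\kappa_\Gamma}.\tag{4}$$
*Let $c_1=\min\{\delta/m,u_0\}^2/(16v)$. With probability at least $1-e^{-c_1n}\ge1-1/(mp)$, problem (1) has a unique solution $\hat\Theta$, and:*

1. *$\hat\Theta$ is supported on $S$, and $\|\hat\Theta-\Theta^*\|<\frac32\kappa_\Gamma\ell$.*
2. *If also $\ell\le\theta_{min}/(4\kappa_\Gamma)$, then $\{(s,t):s\ne t,\ \|\hat\Theta_{st}\|_F>\eta\}=E$ for every threshold $0\le\eta\le\frac52\kappa_\Gamma\ell$.*

*All the conditions on $n$ and $\lambda$ can be met once $n>c_2\log(mp)$, where*
$$c_2=16v\max\Big\{\frac{64m^2d^2\kappa_\Sigma^2\kappa_\Gamma^2}{a^4},\ \frac{64m^2\kappa_\Gamma^2}{a^2\theta_{min}^2},\ \frac1{u_0^2}\Big\}.$$

*Proof.* Lemma 3.2 with $u=\min\{\delta/m,u_0\}$ gives $\|A-\Sigma^*\|\le\delta$ with the stated probability. We work on this event.

*The path.* Define
$$F_0(\Theta)=\langle\Sigma^*,\Theta\rangle-\log\det\Theta+\lambda\sum_{(s,t)\in S^c}w_{st}\|\Theta_{st}\|_F,\qquad F_\tau=(1-\tau)F_0+\tau F.$$
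For $0\le\tau\le\tau_0<1$, we have $F_\tau\ge(1-\tau_0)\langle\Sigma^*,\cdot\rangle-\log\det$. This lower bound has compact sublevel sets in the positive definite cone, and $F_\tau(\Theta^*)$ is bounded in $\tau$. So the strictly convex functions $F_\tau$ have unique minimizers $\Theta_\tau$, all in one compact set. A limit of minimizers minimizes the limiting function, so $\Theta_\tau$ is continuous on $[0,1)$. Moreover $\Theta_0=\Theta^*$, because $\Theta^*$ minimizes the smooth part of $F_0$ and pays no penalty.

Put $W_\tau=\Theta_\tau^{-1}-\Sigma^*$. The optimality condition for $F_\tau$ is
$$W_\tau=\tau(A-\Sigma^*)+Z,\tag{5}$$
where $Z$ is a subgradient of its penalty. Here $\|Z\|\le\ell$, so $\|W_\tau\|\le\varepsilon$ along the whole path.

*The gap.* Consider the continuous function $h(\tau)=\|(W_\tau)_{S^c}\|$.

- If $\Theta_\tau$ is supported on $S$, then Lemma 3.3 gives $h(\tau)\le h_0:=\beta(\ell+2\delta)+\delta$.
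- If $(\Theta_\tau)_{st}\ne0$ for some $(s,t)\in S^c$, then $\|Z_{st}\|_F=w_{st}\lambda$, and (5) gives $h(\tau)\ge h_1:=w_{min}\lambda-\delta$.

Since $\beta<w_{min}/w_{max}$, we have
$$h_1-h_0=\alpha w_{min}\lambda-(1+\beta)a\ell>0.$$
Thus $h$ starts at $0$ and takes no value in $(h_0,h_1)$. By the intermediate value theorem, the second case never occurs.

*The endpoint.* The path stays in the set of $\Theta\succ0$ that are supported on $S$ and satisfy $\|\Theta^{-1}-\Sigma^*\|\le\varepsilon$. This set is compact, because $\Theta^{-1}$ is bounded on it and, by Lemma 3.3, so is $\Theta$. A limit point of the path as $\tau\to1$ minimizes $F$, and is the only minimizer by strict convexity. Lemma 3.3 now gives statement 1.

For statement 2, non-edges have $\hat\Theta_{st}=0$, while edges have $\|\hat\Theta_{st}\|_F>\theta_{min}-\frac32\kappa_\Gamma\ell\ge\frac52\kappa_\Gamma\ell$. The value of $c_2$ comes from comparing the lower limit on $\ell$ with its two upper limits. ∎

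**The Border.** Let $\kappa'$ be the norm of $\Theta^*$ acting on block vectors. On the event in the proof of Lemma 3.2, we have $\|\hat\mu\|\le\delta$ and $d\|\hat\Theta-\Theta^*\|\le1/\kappa_\Sigma\le\kappa'$. So $\hat z=-\hat\Theta\hat\mu$ is within $2\kappa'\delta\le\kappa'\ell/2$ of its population value $0$. If the border is counted in $S$ when defining $\kappa_\Gamma$, then $\kappa_\Gamma\ge\kappa'$, and the bound of statement 1 covers $\hat z$ too.

**Finite Variance Only.** Suppose Assumption 3 is weakened to $v<\infty$. Using Chebyshev's inequality in Lemma 3.2 gives the same theorem with $u_0=1/8$ and failure probability at most $(mp)^2/(c_1n)$.

## 4 Comparison with the Printed Theorem

Theorem 5.2 of [11] does not assume (2). It allows every $\lambda$ above the lower limit in (4), taken without the factor $m$, and its $c_1$ is universal. Its error bound and its threshold both equal
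$$2\kappa\Big(\frac{\alpha w_{max}^2}{4(w_{max}+w_{min})}+w_{max}\Big)\lambda\in\big[2\kappa\ell,\tfrac52\kappa\ell\big],$$
where $\kappa$ is the norm of the bordered $\Sigma^*$. Theorem 3.4 gives both conclusions with $\kappa=\kappa_\Gamma$.

### 4.1 Counterexamples

We use unit weights. Unless stated otherwise, $\lambda$ is twice the printed lower limit.

**Singleton Separators Are Not Enough.** Take $B_r(x)=x$ and the density proportional to $e^{\theta x_2(x_1+x_3)}$, on either $\{-1,1\}^3$ or $[-1,1]^3$. At $\theta=0$ the matrix $\Sigma^*$ is diagonal. For small $\theta\ne0$, all assumptions of [11] therefore hold with $\alpha=1/2$. With $g=\mathbf E[X_1\mid X_2]$, the Cauchy–Schwarz inequality gives
$$\Sigma^*_{13}\Sigma^*_{22}-\Sigma^*_{12}\Sigma^*_{23}=\mathbf E[g^2]\big(\mathbf E[X_2^2]+D_{22}\big)-\mathbf E[X_2g]^2>0.$$
The inequality is strict in the discrete case because $D_{22}>0$. It is strict in the continuous case because $g=\coth(\theta X_2)-1/(\theta X_2)$ is not linear.

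Hence $\Theta^*_{13}\ne0$. Since $\hat\Theta^{-1}=A+O(\lambda)\to\Sigma^*$ and the threshold tends to zero, the non-edge $(1,3)$ is reported with probability tending to one. By Lemma 3.1, a false edge appears in the same way whenever (2) fails.

**The Constants.** Let $X\sim\mathcal N(0,\sigma^2I_2)$ with $\sigma<1/2$. The printed error bound is $C\sigma/\sqrt n$ for an absolute constant $C$. The diagonal is unpenalized, so $(\hat\Theta^{-1})_{11}=A_{11}$, and the bound would force
$$\sqrt n\,|A_{11}-\sigma^2|\le C\sigma^5+o(1).$$
By the central limit theorem, this event has limiting probability $\mathbf{Pr}[|\mathcal N(0,2)|\le C\sigma^3]$, which is arbitrarily small. So $\kappa$ must change. With any other fixed $\kappa$ the limit is still below one, so $c_1$ must depend on $\lambda$.

Now give each node $m$ independent standard Gaussian coordinates. The same argument forces $\sqrt n\|A_{11}-I\|_F\le C'\sqrt{\log(2m)}+o(1)$, while the left side is of order $m$. This accounts for the factor $m$ in (4), which does appear in Lemma 5.1 of [11].

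**The Range of $\lambda$.** For large $\lambda$ the solution of (1) is block diagonal, so recovery needs an upper limit on $\lambda$. The limit must involve $\theta_{min}$. By statement 1, an edge with $\|\Theta^*_{st}\|_F\le\kappa_\Gamma\ell/2$ falls below the threshold $2\kappa_\Gamma\ell$.

**The Dummy Entry.** Let $X\sim\mathcal N(0,I_p)$ with $p=n$. By Theorem 3.4, with probability tending to one $\hat\Theta$ is diagonal and within $o(1)$ of $I$. Then $\hat\nu=1+\hat\mu^T\hat\Theta\hat\mu\to2$ in probability, whereas its population value is $1$. The error bound must exclude this entry.

### 4.2 The Remaining Gap

One difference is not justified by a counterexample. Our $c_2$ grows like $a^{-4}$, and the printed one like $a^{-2}$. The witness method also incurs $a^{-4}$, since it must keep a remainder of order $\ell^2$ below $a\ell$; compare the correction to [12] in [3]. We do not know whether $a^{-2}$ suffices with the constants of Theorem 3.4.

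With a different constant, the error bound holds for arbitrarily large $\lambda$, and without Assumptions 1 and 2. Put $K=\max_s\sum_t\|\Theta^*_{st}\|_F$. Let $c$ be the largest number such that
$$\max_s\mathbf{Tr}\,(\Theta^*Q)_{ss}\ge c\max_s\mathbf{Tr}\,Q_{ss}\quad\text{for all }Q\succeq0.$$
This is a block analogue of the P-matrix constant of Mathias and Pang [8]. Summing over $s$ shows that $c\ge\lambda_{min}(\Theta^*)/p>0$.

**Proposition 4.1** *If $\|A-\Sigma^*\|\le\min\{w_{min}\lambda,\ c/(2K^2)\}$, then any solution of (1) satisfies $\|\hat\Theta-\Theta^*\|\le4K^2(1+K/c)\ell$.*

*Proof.* Put $\Delta=\hat\Theta-\Theta^*$, $W=\hat\Theta^{-1}-\Sigma^*$ and $Q=W\hat\Theta W\succeq0$. The optimality condition gives $\|W\|\le2\ell$, $\|W_{ss}\|_F\le c/(2K^2)$, and $\langle\hat\Theta_{st},W_{st}\rangle\ge0$ for $s\neq t$. Since $\Theta^*Q=-\Delta W$ and $\|Q\|\le\max_s\mathbf{Tr}\,Q_{ss}$,
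$$c\|Q\|\le\max_s\Big(-\sum_t\langle\Delta_{st},W_{st}\rangle\Big)\le2K\ell+\frac{c\|\Delta\|}{2K^2}.$$
The identity $\Delta=\Theta^*(Q-W)\Theta^*$ now gives $\|\Delta\|\le2K^2(1+K/c)\ell+\|\Delta\|/2$. ∎

The constant $c$ may deteriorate with $p$, so this proposition does not replace Theorem 3.4.

## 5 Conclusion

Sparsistency of the group graphical lasso follows from the identity (3) and a gap in the values of one continuous function. The argument uses the distribution only through the support of $\Theta^*$ and a bound on $\|A-\Sigma^*\|$. It therefore also proves model selection consistency for the ordinary graphical lasso on any Gaussian graph that satisfies incoherence. Some such condition is needed for that estimator to have the correct support [9]. For heterogeneous data the main restriction is (2). When it fails, the estimator converges to a matrix with the wrong graph.
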